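\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\St}{\mathrm{St}}

\begin{document}

\title{\bf Sharp limits of subsampling for computing projection depth and its contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}
\small \textbf{Abstract}.
Projection depth based on (Med, MAD) can be computed exactly from finitely many direction vectors that depend only on the data. In practice it is often approximated with Stahel's directions, the normals of hyperplanes through $p$ observations. We determine how much is lost when all of these normals are used. For $n\ge 2p$ points in general position in $\R^p$, $p\ge2$, the exact outlyingness is at most $\kappa$ times the approximate one, where $\kappa=p$ if $n$ is odd or $p=2$, and $\kappa=p+1$ otherwise. For $n\ge 10p^2$ we show that $\kappa$ is best possible, and that no Borel rule forming finitely many directions from each subsample of size $p$ does better. In the same range, the least subsample size that permits an exact rule is $p+1$ for odd $n$ and $p+2$ for even $n$. A loss also occurs for ordinary data. For normal samples with $n\ge2p$ and $n\to\infty$, the ratio of Stahel's approximation to the exact depth tends to one uniformly, in probability, if and only if $n/p\to\infty$.
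\end{minipage}
\end{center}

\section{Introduction}

A depth function ranks the points of $\R^p$ by how central they are in a data cloud, and so supplies multivariate versions of quantiles and of the median. Well-known instances are halfspace depth \citep{Tuk1975}, simplicial depth \citep{Liu1990} and projection depth \citep{ZuoSer2000, Zuo2003}. The last is built on the outlyingness of \citet{Sta1981} and \citet{Don1982}. It is affine invariant and leads to estimators with a high breakdown point.

The outlyingness is a supremum over all directions, and there are two ways to make it finite. The older one is the subsampling scheme of \citet{Sta1981}, see also \citet{MarYoh1995}: draw $p$ observations and project on the normal of the hyperplane through them. The newer one is exact. \citet{ZuoLai2011} treated bivariate data. \citet{LZW2013} proved that, for the pair (Med, MAD), one finite set of directions serves all points $x$ in any dimension, so that contours and median can be found by linear programming. \citet{LiuZuo2014} developed algorithms for $p>2$.

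The order stated by \citet{LZW2013} for the size of their set is $\binom np^2$, while Stahel's set, which is also free of $x$, has only $\binom np$ members up to sign. Could the smaller set, or some better way of forming directions from $p$ observations, be used in their linear programs? If not, how large is the error?

We know of no earlier answer. \citet{NDM2020} give convergence rates for random directions drawn independently of the data. The closest work concerns regression. There, fits through $p$ observations retain a high breakdown point \citep{RouBas1991}, their accuracy was examined by \citet{Haw1993}, and a fixed number of them gives inconsistent estimators \citep{HawOli2002}. Least median of squares can be computed exactly from subsamples of size $p+1$ \citep{Str1993}. The maximal volume principle \citep{GorTyr2001} shows that interpolation loses at most a factor of order $p$ in uniform approximation, but it does not account for centering at the median.

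Here we find the worst-case error of Stahel's directions exactly, in every dimension and for all large $n$. We show that every rule based on $p$ observations errs at least as much, and we find the least subsample size at which the error can vanish. We also show that, for normal data, using all $\binom np$ subsamples leaves a nonvanishing relative error unless $n/p\to\infty$.

Section 2 fixes notation. Section 3 explains the decomposition behind the upper bound. Section 4 contains the extremal example and the lower bounds, and Section 5 treats normal samples. The longer proofs are collected in the Appendix.

\section{Definition}

Let $p\ge2$, $n\ge2p$ and $\X=\{X_1,\dots,X_n\}\subset\R^p$. Unless we say otherwise, $\X$ is in general position: no hyperplane contains $p+1$ observations. Put $l=\lfloor (n+1)/2\rfloor$ and $h=\lfloor (n+2)/2\rfloor$. For $z\in\R^n$ with order statistics $z_{(i)}$, let
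$$
\Med(z)=\frac{z_{(l)}+z_{(h)}}2,\qquad \MAD(z)=\Med\big(|z_1-\Med(z)|,\dots,|z_n-\Med(z)|\big).
$$
In the maximum norm these functions are Lipschitz with constants $1$ and $2$. Since $h>p$, we have $\MAD(u^\top\X)>0$ for all $u\ne0$. Define
$$
Q(u,x,\X)=\frac{u^\top x-\Med(u^\top\X)}{\MAD(u^\top\X)},\qquad O(x,\X)=\max_{\|u\|=1}Q(u,x,\X).
$$
The projection depth is $PD=1/(1+O)$. The contour of level $\alpha$ bounds the region $PR(\alpha)=\{x:PD(x)\ge\alpha\}$, and a projection median is a minimizer of $O$. We omit $\X$ when it is clear.

A \emph{rule of order $q$} is a finite nonempty family $\cR$ of Borel maps from $(\R^p)^q$ to the unit sphere. It may depend on $n$ and $p$, and no equivariance is required. Apply every map to every ordered $q$-tuple of distinct observations, and let $O_\cR(x)$ be the maximum of $|Q(u,x)|$ over the resulting directions. Define $PD_\cR$ and $PR_\cR$ accordingly. Clearly $O_\cR\le O$. The \emph{loss} $\rho(\cR)\in[1,\infty]$ is the least constant such that
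$$
O(x,\X)\le\rho(\cR)\,O_\cR(x,\X)\quad\text{for all $x$ and all $\X$ in general position.}
$$
The rule is \emph{exact} if $\rho(\cR)=1$. Stahel's rule, denoted by $\St$, has order $p$. Adding to it the directions $X_i-X_j$, or any fixed finite grid, again gives a rule of order $p$.

For an affine function $f$, let $\Med(f)$ and $\MAD(f)$ refer to the vector $(f(X_i))_{i\le n}$. Call $f$ \emph{centered} if $\Med(f)=0$. Call it \emph{elemental} if it is nonconstant and takes a common value at $p$ observations. Then $O(x)$ is the maximum of $f(x)/\MAD(f)$ over nonconstant centered $f$, and $O_\St(x)$ is the same maximum over centered elemental $f$. Finally, if $|f|\le a$ at $h$ observations, with $a>0$, then
\begin{equation}\label{half}
|\Med(f)|\le a,\qquad \MAD(f)\le2a,\qquad\text{and hence}\qquad 1+O(x)\ge\frac{|f(x)|}{2a}.
\end{equation}

\section{The main idea}

Put
$$
\kappa=\begin{cases}p,&\text{if $n$ is odd or $p=2$},\\ p+1,&\text{if $n$ is even and $p\ge3$}.\end{cases}
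$$
\citet{LZW2013} divide the sphere according to the complete orderings of the projections and of their absolute deviations. We record only the side of the median on which each observation lies. This gives larger cones, whose edges are Stahel's directions. The MAD is not linear on such a cone, but it is monotone there, because members of the cone add without cancellation. Sums of this kind are the conformal decompositions of \citet{Roc1969}. What we need in addition is that every summand be centered.
\bigskip

\noindent\textbf{Proposition 1.} \emph{Every nonconstant centered affine function $f$ is a sum of at most $\kappa$ centered elemental functions $f_j$ with $|f_j(X_i)|\le|f(X_i)|$ for all $i$ and $j$.}
\bigskip

For these functions $\MAD(f_j)\le\MAD(f)$. Therefore
$$
f(x)=\sum_jf_j(x)\le O_\St(x)\sum_j\MAD(f_j)\le\kappa\,O_\St(x)\,\MAD(f),
$$
which proves the following.
\bigskip

\noindent\textbf{Theorem 1.} \emph{If $n\ge2p$ and $\X$ is in general position, then $O_\St(x)\le O(x)\le\kappa\,O_\St(x)$ for every $x\in\R^p$.}
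\bigskip

\noindent\textbf{Remark 1.} Suppose that the linear programs of \citet{LZW2013} are run with Stahel's directions. The computed regions then satisfy
\begin{equation}\label{regions}
PR(\alpha)\subset PR_\St(\alpha)\subset PR\Big(\frac{\alpha}{\alpha+\kappa(1-\alpha)}\Big),
\end{equation}
and a computed median $\hat x$ satisfies $O(\hat x)\le\kappa\min_xO(x)$. The sharpness results below concern the outlyingness and the regions. We do not claim that the bound for the median is sharp.

\section{Lower bounds and exact computation}

Write points of $\R^p$ as $(v,y)$, with horizontal part $v\in\R^{p-1}$, and let $w=(0,1)$ be the vertical unit vector. The outlyingness seen from horizontal directions is
$$
H(x)=\max\{Q(u,x):\|u\|=1,\ u^\top w=0\}.
$$
It does not change when $x$ moves vertically. In the following example, every one of Stahel's directions is either nearly horizontal or nearly normal to a facet of a fixed simplex.
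\bigskip

\noindent\textbf{Example 1.} Let $n\ge2(p+1)^2$. Put $w_i=(-1)^{i+1}$ for $1\le i\le p$, and $w_0=-\sum_{i\ge1}w_i$. Thus $w_0=0$ for even $p$ and $w_0=-1$ for odd $p$. Take a simplex with vertices $a_0,\dots,a_p$ such that $\sum_iw_ia_i=w$, and integers $n_0,\dots,n_p\ge p+1$ with sum $h$. For small $t>0$ the data consist of
\begin{itemize}
\item $h$ \emph{near} points, in the clusters $\{a_i+jtw:1\le j\le n_i\}$, $0\le i\le p$;
\item $n-h$ \emph{far} points $(t^{-1}v_j,t^{-2}y_j)$. Here the $y_j$ are distinct, $N_+$ of them are positive and the other $N_-$ are negative, and any $p$ of the fixed vectors $(v_j,y_j)$ are linearly independent.
\end{itemize}
Move each point by at most $t^2$, so that the data are in general position and any $p$ of their horizontal parts are affinely independent.

It remains to choose $N_\pm$. Let $s_i=w_i$ for $i\ge1$, let $s_0$ be as below, and let $m_\pm$ be the sum of the $n_i$ with $s_i=\pm1$.
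\begin{itemize}
\item Type I (any $n$ and $p$): $s_0=0$, $N_+=n-h-m_+$ and $N_-=m_+$.
\item Type II ($n$ even, $p\ge3$): $s_0=(-1)^p$ and $N_\pm=n/2-m_\pm$.
\end{itemize}
In both types $N_++N_-=n-h$, and $N_\pm\ge0$ because $m_\pm\le h-3$.
\bigskip

\noindent\textbf{Proposition 2.} \emph{In Example 1, let $x=a_0+\beta w$ with $\beta\ge1$. Then}
$$
\limsup_{t\to0}\max\{O_\St(x),H(x)\}\le\beta,\qquad \liminf_{t\to0}O(x)\ge s_0+\beta(p+s_0w_0).
$$

Other rules can be reduced to Stahel's. The reason is that $p$ observations reveal a hyperplane, but not the scale of the data across it.
\bigskip

\noindent\textbf{Proposition 3.} \emph{Suppose that any $p$ horizontal parts of $\X$ are affinely independent. For every rule $\cR$ of order $q\le p$, every $x$ and every $\eta>0$, there is an invertible affine map $A$ with}
$$
O_\cR(Ax,A\X)\le\max\{O_\St(x,\X),H(x,\X)\}+\eta .
$$
\emph{If $q<p$, the term $O_\St$ may be omitted.}
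\bigskip

Since $O$ is affine invariant, the two propositions bound the loss of every rule of order $p$. Type I gives the ratio $p$ at each $\beta\ge1$. Type II gives $p+1$, at $\beta=1$ for even $p$ and as $\beta\to\infty$ for odd $p$. For $q<p$, fix the data and send $x$ to infinity vertically. Then $O(x)\to\infty$ while $H(x)$ stays fixed. We have obtained our main lower bound.
\bigskip

\noindent\textbf{Theorem 2.} \emph{Let $n\ge2(p+1)^2$. Every rule $\cR$ of order $p$ satisfies}
$$
\rho(\cR)\ge\rho(\St)=\kappa .
$$
\emph{Moreover, for each $\beta>1$ and $\eta>0$ there are data in general position and a point $x$ with $O_\cR(x)\le\beta$ and $O(x)\ge p\beta-\eta$. Every rule of order less than $p$ has infinite loss.}
\bigskip

In particular, for such $n$ and $\kappa=p$, the outer region in \eqref{regions} is best possible at every level $\alpha<1/2$. The next theorem says how much larger the subsamples must be for the loss to disappear.
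\bigskip

\noindent\textbf{Theorem 3.} \emph{Let $n\ge10p^2$. The least order of an exact rule is $p+1$ if $n$ is odd and $p+2$ if $n$ is even. At these orders there are exact rules whose number of maps is bounded in terms of $p$ alone.}
\bigskip

\noindent\textbf{Remark 2.} In the plane, each boundary between the fragments of \citet{LZW2013} is determined by at most three observations for odd $n$, and at most four for even $n$. By Theorem 3, neither number can be lowered. Theorems 2 and 3 restrict how directions are formed. They are not lower bounds on the running time of an algorithm that inspects the whole sample before choosing its directions.

\section{Normal samples}

Example 1 is highly structured, so it is natural to ask what happens for typical data. Let $X_1,\dots,X_n$ be independent with a common nonsingular normal distribution on $\R^p$. Let $n\to\infty$, and allow $p$ to vary with $n$ subject to $2\le p\le n/2$. The factor by which exhaustive subsampling overstates the depth is
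$$
R(x)=\frac{PD_\St(x)}{PD(x)}=\frac{1+O(x)}{1+O_\St(x)}\ge1 .
$$

\noindent\textbf{Theorem 4.}
\begin{enumerate}
\item[(a)] \emph{If $n/p\to\infty$, then $\sup_xR(x)\to1$ in probability.}
\item[(b)] \emph{For every $C\ge2$ there is $\eta>0$ such that, if $n\le Cp$, then $\min_{i\le n}R(X_i)\ge1+\eta$ with probability tending to one.}
\item[(c)] \emph{If $n/p\to2$, then $R(X_1)\to\infty$ in probability.}
\end{enumerate}
\emph{Consequently, $\sup_xR(x)\to1$ in probability if and only if $n/p\to\infty$.}
\bigskip

Part (b) says that, when $n$ is proportional to $p$, the depth of every observation is overstated by at least a fixed factor, however many subsamples are drawn. An elemental direction uses all its freedom to tie $p$ projections. The proof shows that releasing these ties allows the MAD to shrink.

\section*{Appendix \ {\sc Proofs of main results}}

\noindent\textbf{Proof of Proposition 1.} Label the data so that $f(X_1)\le\dots\le f(X_n)$. In the $(p+1)$-dimensional space of affine functions, consider the cone
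$$
\mathcal C=\{g:\ g(X_i)\le0\ \text{for } i\le l,\quad g(X_i)\ge0\ \text{for } i\ge h\}.
$$
It contains $f$. It contains no line, so it is generated by its extreme rays. A generator of an extreme ray satisfies $p$ independent constraints with equality. Hence it vanishes at $p$ observations and is elemental. Every observation is subject to a sign constraint, so $f=\sum_jf_j$ with $f_j\in\mathcal C$ implies $|f_j(X_i)|\le|f(X_i)|$. It is therefore enough to write $f$ as a sum of at most $\kappa$ centered elemental members of $\mathcal C$.

If $n$ is odd, then $l=h$. All members of $\mathcal C$ vanish at $X_h$ and are centered. Thus $\dim\mathcal C\le p$, and Carath\'eodory's theorem for cones gives the decomposition.

Let $n$ be even. For $g\in\mathcal C$,
$$
\Med(g)=\tfrac12\Big(\max_{i\le l}g(X_i)+\min_{i\ge h}g(X_i)\Big).
$$
It follows that $\tilde g=g-\Med(g)$ belongs to $\mathcal C$, and that
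\begin{equation}\label{medbounds}
g(X_l)/2\le\Med(g)\le g(X_h)/2 .
\end{equation}
Let $\tilde{\mathcal C}\subset\mathcal C$ be the convex cone generated by the $\tilde g$ with $g$ on an extreme ray of $\mathcal C$. These generators are centered and elemental. Put $\gamma=f(X_h)=-f(X_l)$. Both $f+\gamma$ and $f-\gamma$ lie in $\mathcal C$. Write $f+\gamma=\sum_jg_j$ with the $g_j$ on extreme rays. By \eqref{medbounds}, $\sum_j\Med(g_j)\le\gamma$, so $\sum_j\tilde g_j=f+a$ for a constant $a\ge0$. The same argument applied to $f-\gamma$ gives $f-b\in\tilde{\mathcal C}$ for a constant $b\ge0$. By convexity $f\in\tilde{\mathcal C}$, and Carath\'eodory's theorem gives at most $p+1$ terms.

Finally, let $p=2$. The planar cone $\{u:u^\top X_1\le\dots\le u^\top X_n\}$ contains $\nabla f$ and contains no line. Its extreme rays are Stahel's directions, and $\Med(u^\top\X)$ is linear on it. Write $\nabla f$ as a sum of at most two vectors $u_j$ on extreme rays. The functions $u_j^\top x-\Med(u_j^\top\X)$ lie in $\mathcal C$ and add up to $f$. \hfill$\square$
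\bigskip

\noindent\textbf{Proof of Proposition 2.} Take any sequence $t\to0$ and any unit vectors $u_t$. The medians of $u_t^\top\X$ are bounded, by \eqref{half}. Passing to a subsequence, assume that they tend to $\mu$ and that $u_t\to u$. Put $D=\max_i|u^\top a_i-\mu|>0$. We claim that
\begin{equation}\label{limit}
Q(u_t,x)\to(u^\top x-\mu)/D .
\end{equation}
The $h$ near points give $\limsup\MAD(u_t^\top\X)\le D$. By linear independence, among any $p$ far points there is one whose projection exceeds $c/t$ in absolute value, where $c>0$ is fixed. So at most $p-1$ far points have smaller projections. A cluster attaining $D$ has at least $p+1$ points. Hence, for each $D'<D$, eventually at most $h-(p+1)+(p-1)<l$ absolute deviations are below $D'$. The MAD therefore tends to $D$, which proves \eqref{limit}.

Suppose now that each $u_t$ is horizontal or is one of Stahel's directions. If two observations belong to the same cluster, or if at least one of them is far, the direction of their difference tends to $\pm w$. There are thus only two possibilities.

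The first is $u^\top w=0$. Then $u^\top x=u^\top a_0$, and the limit in \eqref{limit} is at most $1\le\beta$ in absolute value.

The second is that $u^\top w\ne0$ and the defining observations eventually come from $p$ different clusters. Then $u$ is parallel to the gradient of a barycentric coordinate $\lambda_i$ of the simplex, with $w_i\ne0$. The function $w_i\lambda_i$ increases along $w$. Its limiting values are $+\infty$ at $N_+$ points, $-\infty$ at $N_-$ points, $w_i$ on cluster $i$, and $0$ elsewhere. Fewer than $n/2$ of these values are positive, and fewer than $n/2$ are negative:
\begin{itemize}
\item In type I, at most $N_++m_+=n-h$ are positive. The number of negative values is $m_+$ if $w_i=1$, and $m_++n_i$ if $w_i=-1$. This sum omits $n_0$ if $i\ge1$, and omits $n_2$ if $i=0$, so it is at most $h-3$.
\item In type II, $s_i=w_i$, and each sign occurs at least twice among $s_0,\dots,s_p$. The two counts are therefore less than $N_\pm+m_\pm=n/2$.
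\end{itemize}
So $\Med(\lambda_i)\to0$, and the limit in \eqref{limit} has absolute value $|\lambda_i(x)|$. This equals $\beta$ for $i\ge1$ and $\beta-1$ for $i=0$. The first assertion follows.

For the second, let $f$ be the affine function with $f(a_i)=s_i$. It increases along $w$ at rate $p+s_0w_0>0$. In type I it has $n-h$ positive and $h-n_0$ negative limiting values, and both numbers are below $n/2$. In type II its two middle values tend to $-1$ and $1$. In either case $\Med(f)\to0$. By \eqref{limit}, $Q(\nabla f,x)\to f(x)=s_0+\beta(p+s_0w_0)$. \hfill$\square$
\bigskip

\noindent\textbf{Proof of Proposition 3.} Write $X_i=(V_i,Y_i)$. Let $a$ be a random affine function on $\R^{p-1}$ with independent standard normal coefficients, and put
$$
A(v,y)=(v,\ \varepsilon y+a(v)).
$$
Fix one map of the rule and one $q$-tuple. Extend the tuple to $p$ observations if $q<p$, and let $b$ be the affine function with $b(V_i)=Y_i$ at these $p$ observations. Their images are $(V_i,c(V_i))$, where $c=a+\varepsilon b$. So the output of the map has the form $(u'(c),u_p(c))$, for a Borel function that does not depend on $\varepsilon$. Put $G(c)=u'(c)+u_p(c)\nabla c$. Projecting $A\X$ on the output is the same, up to a shift, as projecting $\X$ on
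\begin{equation}\label{pull}
(G(c),0)+\varepsilon u_p(c)\,(-\nabla b,1).
\end{equation}
If $G(c)=0$, this is one of Stahel's directions. If $\|G(c)\|\ge\sqrt\varepsilon$, its direction is within $O(\sqrt\varepsilon)$ of a horizontal one.

As $\varepsilon\to0$, the law of $c$ tends to that of $a$ in total variation. Hence
$$
P\big(0<\|G(c)\|<\sqrt\varepsilon\big)\le P\big(0<\|G(a)\|<\sqrt\varepsilon\big)+o(1)\to0 .
$$
There are finitely many maps and tuples. For small $\varepsilon$ we can thus choose $a$ so that every vector \eqref{pull} is of one of the two kinds above. The bound follows from the uniform continuity of $Q(\cdot,x,\X)$ on the sphere.

If $q<p$, the output depends only on the values of $c$ at $q$ points. Some nonconstant affine function vanishes at these points, so the conditional law of $\nabla c$ given those values has no atoms. As the output is a unit vector, $G(c)\ne0$ almost surely, and the first kind can be avoided. \hfill$\square$
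\bigskip

\noindent\textbf{Proof of Theorem 3.} \emph{Existence.} We apply the extreme ray argument of \citet{LZW2013} to a larger cone. Let $f$ be centered, with $\MAD(f)=1$ and $f(x)=O(x)$. Label the data in increasing order of $f$. In an increasing ordering by $|f|$, let $J$ be the set of the first $l$ indices and let $k$ be the $h$-th index. Choose $\sigma=\pm1$ with $\sigma f(X_k)=|f(X_k)|$. Let $\mathcal K$ be the cone of triples $(g,\gamma,d)$, with $g$ affine and $\gamma\ge0$, such that
$$
\begin{gathered}
g(X_i)\le-\gamma\ \ (i\le l),\qquad g(X_i)\ge\gamma\ \ (i\ge h),\qquad g(X_l)=-\gamma,\qquad g(X_h)=\gamma,\\
|g(X_i)|\le d\ \ (i\in J),\qquad \sigma g(X_k)\ge d .
\end{gathered}
$$
This cone contains no line. On it, $g$ is centered and $\MAD(g)\le M$, where $M=(d+\sigma g(X_k))/2$ is linear. It contains a triple with $g=f$ and $M=1$. Write that triple as a sum of triples $(g_j,\gamma_j,d_j)$ on extreme rays.

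An extreme ray spans the solution set of $p+2$ equations, each of the form $\gamma=0$, $g(X_i)=\pm\gamma$ or $g(X_i)=\pm d$. For odd $n$ we have $\gamma=0$ throughout $\mathcal K$, and this can be taken as one of the equations. So at most $q$ observations are involved, where $q=p+1$ for odd $n$ and $q=p+2$ for even $n$.

Let $\cR$ have one map for each such system on a $q$-tuple. The map returns a unit vector parallel to $\nabla g$ if the solution space is a line with $\nabla g\ne0$, and a fixed vector otherwise. Each $g_j$ is either zero or has its direction supplied by $\cR$. Hence
$$
O(x)=\sum_jg_j(x)\le O_\cR(x)\sum_j\MAD(g_j)\le O_\cR(x).
$$

\emph{Minimality.} By Theorem 2, it only remains to exclude order $p+1$ for even $n$. We first build data that are not in general position. Let $e_1,\dots,e_p$ be the coordinate vectors, $\mathbf1=\sum_ie_i$, $s_i=(-1)^{i+1}$ and $\xi\in[1,2]^{p+2}$. The data form $n/2$ pairs, each lying on a line through the origin with one point on either side:
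\begin{itemize}
\item for each $i\le p$, $2p$ copies of the pair formed by $A_i=s_i(1+t\xi_i)e_i$ and $-s_ie_i/2$;
\item the central pair $t\xi_{p+1}\mathbf1$ and $-t\xi_{p+2}\mathbf1$;
\item further pairs on fixed lines, any $p$ of which are linearly independent and none of which is orthogonal to $\mathbf1$. Of their points, $n-h$ are far from the origin and the others have $\ell_1$ norm $1/2$.
\end{itemize}
This is possible because $h\ge4p^2+2$. Place the far points so far away that, for every unit $u$, at most $2(p-1)$ of them have projections in $[-3,3]$.

The pairing gives $|\Med(u^\top\X)|\le2t\sqrt p$ for all unit $u$. For small $t$, the largest absolute deviation among the $h$ points that are not far is therefore
$$
D(u)=\max_i|u^\top A_i-\Med(u^\top\X)|\le2 .
$$
At most $h-2p+2(p-1)<l$ deviations are smaller, so $\MAD(u^\top\X)=D(u)>0$. As $t\to0$, it follows that $Q(u,\mathbf1)\to u^\top\mathbf1/\|u\|_\infty$, uniformly in $u$ and $\xi$. On the sphere this limit is maximal only at $\mathbf1/\sqrt p$.

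Fix $t$ small. All maximizers of $Q(\cdot,\mathbf1)$ then lie in a neighborhood of $\mathbf1/\sqrt p$ in which the central pair gives the two middle projections. If $z$ is the midpoint of that pair, then in this neighborhood
$$
Q(u,\mathbf1)=\frac{u^\top(\mathbf1-z)}{\max_i|u^\top(A_i-z)|}.
$$
The vectors $s_i(A_i-z)$ form a basis close to $e_1,\dots,e_p$, in which $\mathbf1-z$ has positive coordinates. So there is a unique maximizer $u(\xi)$, characterized by
\begin{equation}\label{ties}
s_1u^\top(A_1-z)=\dots=s_pu^\top(A_p-z)>0 .
\end{equation}
It is injective in each coordinate of $\xi$ when the others are fixed. Indeed, $u$ has positive entries. Given $u$ and $z$, equation \eqref{ties} determines each $u^\top A_i$ from any other, and it also gives $u^\top z=u^\top(A_1+A_2)/2$.

Now take $\xi$ uniformly distributed, and add independent $N(0,\varepsilon^2I)$ noise to all observations. The data are then almost surely in general position. Each observation involves at most one coordinate of $\xi$, so any $(p+1)$-tuple misses some coordinate $\xi_j$. Given the noise and the other coordinates, the output of a map on this tuple is fixed, while $u(\xi)$ has a law without atoms that does not depend on the noise. By compactness of the sphere and dominated convergence, the probability that the output is within $\delta$ of $\pm u(\xi)$ tends to zero with $\delta$, uniformly in $\varepsilon$.

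Given a rule $\cR$ of order $p+1$, choose $\delta$ so that, with probability at least $2/3$, no output is that close. As $\varepsilon\to0$, the function $Q(\cdot,\mathbf1)$ of the noisy data converges uniformly to that of the noiseless data. So for small $\varepsilon$, with probability at least $2/3$, all its maximizers are within $\delta$ of $u(\xi)$. When both events occur, $O_\cR(\mathbf1)<O(\mathbf1)$. \hfill$\square$
\bigskip

\noindent\textbf{Proof of Theorem 4.} By affine invariance we may take the standard normal distribution. The empirical process and matrix norm bounds used below can be found in \citet{Ver2018}.

\emph{Part (a).} By the Vapnik--Chervonenkis inequality, the empirical and true probabilities of halfspaces differ uniformly by $O_P(\sqrt{p/n})$. So, uniformly in unit $u$, the median is $o_P(1)$ and the MAD is $c_0+o_P(1)$, where $c_0=\Phi^{-1}(3/4)$. Symmetrization and contraction give
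$$
E\sup_{\|u\|^2+a^2\le1}\Big|\frac1n\sum_i|u^\top X_i-a|-E|u^\top X_1-a|\Big|\le4\sqrt{\frac{p+1}n}.
$$
Also $E|u^\top X_1-a|\ge\max\{|a|,\sqrt{2/\pi}\,\|u\|\}$. The ratio of the empirical mean to its expectation therefore tends to one in probability, uniformly in $(u,a)\ne0$.

For a unit vector $e$, minimize $\sum_i|u^\top X_i-a|$ subject to $u^\top e=1$. This is a least absolute deviations problem with $p$ parameters and full rank, so it has a solution with $p$ zero residuals. For that solution, $u$ is one of Stahel's directions. Comparison with $(e,0)$ gives $\|u\|\le1+o_P(1)$, and so $u^\top e/\|u\|\ge1-o_P(1)$, uniformly in $e$. Taking $e$ parallel to $x$, we see that both $O(x)$ and $O_\St(x)$ equal $\|x\|/c_0+o_P(1)(1+\|x\|)$, uniformly in $x$. This proves (a).

\emph{Three events.} Let $n\le Cp$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(E1)] For every $y\in\R^n$ there is an affine $g$ with $\max_i|g(X_i)-y_i|\le K\|y\|_2/\sqrt n$. Here $K$ depends only on $C$.
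\item[(E2)] For every unit $u$, $\sum_i(u^\top X_i)^2\le4n$. By \eqref{half}, it follows that $|\Med(u^\top\X)|\le3$ and $\MAD(u^\top\X)\le6$.
\item[(E3)] For the unit normal $u$ of any $p$ observations, no interval of length $12\varepsilon$ contains more than $\delta n$ of the other projections $u^\top X_i$. Here $\delta>0$ is any fixed number, and $\varepsilon\in(0,1)$ depends only on $\delta$.
\end{enumerate}
For (E1) we use the theorem of \citet{Kas1977} and \citet{GarGlu1984}. It states that, with probability tending to one as $p\to\infty$, every $\lambda$ in the kernel of a $p\times n$ standard normal matrix satisfies $\|\lambda\|_2\le c_1\sqrt{(1+\log(n/p))/p}\,\|\lambda\|_1$, with $c_1$ an absolute constant. By duality, the best error in (E1) is the maximum of $\lambda^\top y$ subject to $\|\lambda\|_1\le1$, $\sum_i\lambda_iX_i=0$ and $\sum_i\lambda_i=0$. The Cauchy--Schwarz inequality gives (E1).

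Event (E2) follows from the bound $\sqrt n+\sqrt p+O_P(1)$ for the norm of the data matrix. For (E3), condition on the $p$ observations. The other projections are then independent standard normal. A union bound over both subsets bounds the failure probability by $4^n(10\varepsilon)^{\lceil\delta n\rceil-1}$, which tends to zero for small $\varepsilon$.

We work on these events. Applying (E1) to the coordinate vectors and using \eqref{half} gives $\min_iO(X_i)\to\infty$. In (b) and (c) it is therefore enough to treat an observation $x$ with $Z=O_\St(x)\ge15$. Let $f=Q(u,\cdot)$, with $\|u\|=1$, be an elemental function with $f(x)=Z$. Put $z_i=f(X_i)$, so that $\Med(z)=0$ and $\MAD(z)=1$. Let $v$ be the common value at the $p$ tied observations.

\emph{Part (b).} Choose $\delta$ with $6K\sqrt{6\delta}\le1/4$, take $\varepsilon$ from (E3), and put $\theta=\varepsilon/6$. Let $d_1$ and $d_2$ be the $l$-th and $h$-th smallest of the $|z_i|$. Call the numbers $z_{(l)},z_{(h)},\pm d_1,\pm d_2$ \emph{critical}. They lie in $[-2,2]$. Let $v^*=v$ if $|v|\le3$, and $v^*=0$ otherwise, and define the contraction
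$$
T(s)=s-\theta(s-v^*).
$$
Put $z_i'=T(z_i)$ if $z_i$ is within $\varepsilon$ of a critical number, and $z'_i=z_i$ otherwise.

For critical $L$ we have $|T(L)-L|\le5\theta<\varepsilon$. Hence $z_i'-T(L)$ and $z_i-L$ have the same sign, or both vanish, for every $i$. These signs identify the middle order statistics and the middle deviations, so
$$
\Med(z')=\theta v^*,\qquad\MAD(z')=1-\theta .
$$
The tied observations do not move, by the choice of $v^*$, and neither does $x$. By (E2) and (E3), at most $6\delta n$ other values move, each by at most $6\theta$. Apply (E1) to $z'-z$ and add $f$. We obtain an affine $g$ with $\max_i|g(X_i)-z'_i|\le\theta/4$. Then
$$
g(x)-\Med(g)\ge Z-7\theta/2,\qquad\MAD(g)\le1-\theta/2 .
$$
Since $1+Z\ge16$,
$$
R(x)\ge\frac{1+Z-4\theta}{(1+Z)(1-\theta/2)}\ge\frac{1-\theta/4}{1-\theta/2}\ge1+\frac\theta4 .
$$
The events do not depend on the observation $x$, so (b) follows.

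\emph{Part (c).} Take $C=3$, $\delta=1/4$ and $x=X_1$, and put $j=h-p=o(n)$. At least $h$ observations have $|z_i|\le2$.

Suppose first that $|v|\le2$. Choose $j$ untied observations with $|z_i|\le2$, and change their values to $v$. By (E1) there is an affine $g$ that agrees with the changed vector up to $a=4K\sqrt{j/n}$, which tends to zero. Applying \eqref{half} to $g-v$ gives $1+O(x)\ge(Z-2-a)/(2a)$. Thus $R(x)\ge1/(4a)$ for large $n$.

Suppose next that $|v|>2$. Then $h$ untied projections lie in an interval of length $4\,\MAD(u^\top\X)$. By (E3), $\MAD(u^\top\X)>3\varepsilon$, and so (E2) gives $Z\le(2\sqrt n+3)/(3\varepsilon)$. It remains to show that $O(X_1)/\sqrt n\to\infty$ in probability.

Let $\Pi$ be the orthogonal projection of $\R^{h+1}$ on the space of affine dependences of $X_1,\dots,X_{h+1}$, and let $e_1$ be the first coordinate vector. The rank of $\Pi$ is $j$, so exchangeability gives $E\|\Pi e_1\|_2^2=j/(h+1)\to0$. The vector $e_1-\Pi e_1$ lists the values of an affine function at these observations. Add the function that (E1) provides for $\Pi e_1$, padded with zeros. At $X_1,\dots,X_{h+1}$ the sum agrees with $e_1$ up to $a'=K\|\Pi e_1\|_2/\sqrt n$, which is positive by general position. By \eqref{half},
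$$
1+O(X_1)\ge\frac{1-a'}{2a'} .
$$
Since $a'=o_P(n^{-1/2})$, the proof is complete. \hfill$\square$

\end{document}
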